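# Predictions Based on Blurred Pixel Data: A Sampling Theorem for Generic Nonlinear Finite Difference Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks can reproduce finite difference schemes when each frame of a video contains the whole state of the scheme. A camera, however, blurs and downsamples that state. We study when its frames can still be predicted by a local map. We consider explicit nearest-neighbor schemes for $m$ fields in $d$ dimensions, recorded every $k$ steps through a linear convolution of stride $\ell$. Suppose the radius of the filter, in pixels, exceeds $mk\ell^{d-1}$ by a constant and a logarithmic factor. We prove that for almost every such filter, and almost every polynomial perturbation of the scheme of sufficiently high degree, a finite window of the video determines the fine-grid state at its center. This holds for every solution, and the window does not depend on the size of the grid. For semialgebraic schemes and bounded solutions, it follows that two-layer convolutional networks of grid-independent size predict the next frame to any uniform accuracy. Conversely, let $d\ge2$ and let $\ell$ be large. For every filter without zero weights and of radius below a constant multiple of $\ell^{d-1}$, an open set of schemes admits no predictor with grid-independent memory.

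## 1 Introduction

Many physical processes are modeled by partial differential equations (PDEs) and observed as sequences of images. Convolutional neural networks (CNNs) are a natural tool for continuing such sequences. Like a finite difference scheme, a CNN applies one local rule everywhere, so its size does not grow with the image.

Celledoni, Jackaman, Murari and Owren [1] make this analogy precise. They show that small two-layer CNNs represent exactly the finite difference semi-discretizations of PDEs with quadratic interactions. Their analysis assumes that some map sends each frame to the next, and that the pixels are the unknowns of the scheme. For recorded data this assumption is in doubt. A pixel is a weighted average of many unknowns, so different states give the same frame and may then evolve differently. One can feed several past frames to the network, and the benefits of doing so at low resolution are studied in [2]. It is not clear, however, that any finite window of past pixels determines the next one. If none does, then no choice of weights, width or depth gives a uniformly accurate predictor.

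Our goal is to find out when such a window exists. The classical tool is the delay embedding theorem of Takens [3], with its prevalent [4] and probabilistic [5] versions and its extension to $\mathbb Z^k$-actions [6]. These results use a generic nonlinear function of the whole state and reconstruct the whole state. The number of measurements they require grows with the dimension of the set of states, which for us is proportional to the size of the grid. Prediction from local windows was proposed for spatially extended systems in [7, 8] and performs well in experiments [9]. For linear evolutions, dynamical sampling [10] describes how time samples can replace spatial ones, and [11] computes the memory needed for coarse averages of the upwind scheme. We know of no theorem that provides a finite window for nonlinear dynamics seen through a linear, downsampling camera.

We show that the answer depends on the width of the blur. Let one pixel cover $\ell^d$ cells, and fix the number of fields and the frame rate.

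- If the filter has radius at least of order $(\ell\log\ell)^{d-1}$ pixels, then for almost every filter and a generic scheme, a finite window determines the fine-grid state of **every** solution (Theorem 1). At the smallest admissible radius, the window has of order $(\ell\log\ell)^d$ frames. For semialgebraic schemes and bounded solutions, this yields uniformly accurate two-layer CNNs (Corollary 1).
- If $d\ge2$, $\ell$ is large, and the radius is below a constant multiple of $\ell^{d-1}$, then every filter without zero weights fails on an open set of schemes (Theorem 2). This includes plain block averaging.

In two dimensions, resolving $\ell\times\ell$ cells per pixel for generic schemes therefore takes a blur about $\ell$ pixels wide, up to a logarithm. Nonlinearity is essential: for a nonzero scalar linear scheme and almost every filter, no finite window determines the state.

The main difficulty in treating every solution is that values may repeat in arbitrary patterns across space and time, which spoils the usual count of equations and unknowns. Our starting point is a transversality inequality in the style of [4], written in a form borrowed from the predimension inequalities of Hrushovski [12] and Zilber [13]. We sum it over all multiplicities, which removes the repetitions from the count. A second argument, using derivations and the standard monomials familiar from Gröbner bases, shows that a pattern invisible to a generic filter has many irrational entries. The negative result follows a principle from control theory [14]: observability can fail robustly when there are enough inputs relative to outputs.

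The paper is organized as follows. Section 2 states the problem. Section 3 counts independent values along solutions. Section 4 proves the reconstruction theorem and its consequence for CNNs. Section 5 treats narrow filters, and Section 6 lists open questions.

## 2 Time sequences recorded by a convolutional camera

We write $B_r=\{-r,\dots,r\}^d$ and use $|\cdot|$ for the maximum norm. The integers $d,m,k,\ell$ are positive.

### 2.1 The scheme

A *state* $X$ assigns a vector $X_x\in\mathbb R^m$ to every *cell* $x\in\mathbb Z^d$. The components of these vectors are the *entries* of $X$. A *patch* is an element of $(\mathbb R^m)^{B_1}$, and a *rule* is a continuous map $f$ from patches to $\mathbb R^m$. A *solution* is a sequence of states with

$$
X^{t+1}_x=f\big(X^t_{x+B_1}\big),\qquad x\in\mathbb Z^d,\quad t\ge0. \tag{1}
$$

Solutions on periodic grids of any size are included, as periodic solutions on $\mathbb Z^d$. For $d=2$ and $m=1$, an explicit Euler step for any of the semi-discretizations with $3\times3$ filters in [1] has the form (1).

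### 2.2 The camera

The *pixel* $j\in\mathbb Z^d$ consists of the cells $\ell j+\{0,\dots,\ell-1\}^d$. We collect the entries of $X$ in this pixel into a vector $X[j]\in\mathbb R^N$, where $N=m\ell^d$. A *filter of radius* $\rho$ is a family $K=(K_s)_{s\in B_\rho}$ of vectors in $\mathbb R^N$, whose components we call *weights*. It defines the strided convolution

$$
(K*X)_j=\sum_{s\in B_\rho}K_s\cdot X[j+s]\in\mathbb R .
$$

The camera records one frame every $k$ steps, so the video is

$$
U^n=K*X^{kn},\qquad n=0,1,2,\dots
$$

**Problem:** Find $M$ and $R$ such that any two solutions $X,Y$ whose frames $0,\dots,M-1$ agree on the pixels in $B_R$ satisfy

$$
X^{k(M-1)}[0]=Y^{k(M-1)}[0].
$$

When this holds, we call $(f,K)$ *$(M,R)$-observable*. By translation, the same conclusion then holds at every pixel and every later frame. We ask for the state at the last frame because a step of (1) need not be injective.

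A heuristic count suggests the answer. Between two frames, about $mk(\rho\ell)^{d-1}$ numbers enter the footprint of the filter through its boundary, while the camera records about $\rho^d$ numbers there. The two balance at $\rho\approx mk\ell^{d-1}$.

## 3 Independent values along solutions

### 3.1 Regular rules

Let $\mathbb F\subset\mathbb R$ be a countable field, and view $\mathbb R$ as a vector space over $\mathbb F$. We call $f$ *$n$-regular over $\mathbb F$* if every set $\Pi$ of at most $n$ distinct patches satisfies

$$
\dim_{\mathbb F}\operatorname{span}_{\mathbb F}\{\text{entries of }P\text{ and of }f(P):P\in\Pi\}\ \ge\ m\,\#\Pi. \tag{2}
$$

Let $\mathcal P_D$ be the space of polynomial maps of degree at most $D$ from patches to $\mathbb R^m$, with Lebesgue measure on the coefficients.

**Lemma 1.** *Let $f_0$ be a locally Lipschitz rule and let $D\ge n$. Then $f_0+g$ is $n$-regular over $\mathbb F$ for almost every $g\in\mathcal P_D$.*

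*Proof.* Suppose (2) fails for $\nu\le n$ patches, the span having dimension $r<m\nu$. List a basis of the span as a vector $z\in\mathbb R^r$. There are linear maps $P_i,O_i$ with coefficients in $\mathbb F$ such that the patches $P_i(z)$ are distinct and

$$
g(P_i(z))=O_i(z)-f_0(P_i(z)),\qquad i=1,\dots,\nu. \tag{3}
$$

There are countably many choices of $\nu$, $r$ and these maps, so we may fix one.

Polynomials of degree $D$ interpolate arbitrary data at $\nu$ distinct points. Hence (3), as a linear system for the coefficients of $g$, has a nonzero minor of size $m\nu$. On the open set of $z$ where a given minor is nonzero, (3) expresses $m\nu$ coefficients as locally Lipschitz functions of $z$ and the remaining coefficients. The offending $g$ therefore lie in finitely many locally Lipschitz images of open sets of dimension $\dim\mathcal P_D-m\nu+r<\dim\mathcal P_D$. These images have measure zero. ∎

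### 3.2 Summing over multiplicities

Inequality (2) counts a repeated patch only once. The next lemma turns it into a statement about sites, whatever the repetitions are. For a finite set $\Omega\subset\mathbb Z^d\times\mathbb N_0$ of space-time sites, put

$$
\Omega^\circ=\{(x,t)\in\Omega:\ (x+B_1)\times\{t-1\}\subset\Omega\}.
$$

**Lemma 2.** *Let $f$ be $n$-regular over $\mathbb F$ with $n\ge2\,\#\Omega$, and let $X,Y$ be solutions. There is an $\mathbb F$-linearly independent set $\mathcal I\subset\mathbb R$ such that, of the $2m\,\#\Omega$ entries of $X$ and $Y$ on $\Omega$, at most $2m\,\#(\Omega\setminus\Omega^\circ)$ take a value outside $\mathcal I$.*

*Proof.* For $a\in\mathbb R$, let $\mu(a)$ be the number of these entries that equal $a$. For a patch $P$, let

$$
\nu(P)=\#\{(x,t)\in\Omega^\circ:X^{t-1}_{x+B_1}=P\}+\#\{(x,t)\in\Omega^\circ:Y^{t-1}_{x+B_1}=P\}.
$$

Suppose $a$ is an entry of $P$ or of $f(P)$, and fix a position in which it appears. Different occurrences of $P$ then give different entries equal to $a$, all on $\Omega$. Thus $\mu(a)\ge\nu(P)$.

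For integers $\lambda\ge1$, set

$$
V_\lambda=\{a:\mu(a)\ge\lambda\},\qquad \Pi_\lambda=\{P:\nu(P)\ge\lambda\}.
$$

For $P\in\Pi_\lambda$, all entries of $P$ and $f(P)$ lie in $V_\lambda$. By (2), the span of $V_\lambda$ has dimension at least $m\,\#\Pi_\lambda$.

The sets $V_\lambda$ are nested and eventually empty. Starting from the smallest and extending bases, we find an independent set $\mathcal I\subset V_1$ such that $\mathcal I\cap V_\lambda$ is a basis of the span of $V_\lambda$ for every $\lambda$. The number of entries with values in $\mathcal I$ is

$$
\sum_{a\in\mathcal I}\mu(a)=\sum_{\lambda\ge1}\#(\mathcal I\cap V_\lambda)\ \ge\ m\sum_{\lambda\ge1}\#\Pi_\lambda=m\sum_P\nu(P)=2m\,\#\Omega^\circ .\qquad∎
$$

## 4 Reconstruction and prediction with wide filters

Throughout this section $\rho\ge1$, and

$$
L=\lceil\log_2(2\rho)\rceil,\qquad c_d=\tfrac12(100d^2)^{-d},\qquad C_d=4(2d+1)(3700d^4)^d .
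$$

We have not tried to optimize the constants. We call $K$ *generic* if its weights are algebraically independent over $\mathbb Q$. Almost every filter is generic, since the others lie in countably many algebraic hypersurfaces.

### 4.1 Patterns that a generic filter does not see

Many nonzero states $W$ satisfy $K*W=0$. We show that none of them is rational outside a small set.

**Lemma 3.** *Let $K$ be generic and let $R_0=17d^2\rho L$. If $W[0]\ne0$ and $K*W=0$ on $B_{R_0}$, then more than $c_d\rho^d$ entries of $W$ in the pixels of $B_{R_0}$ are irrational.*

*Proof.* Let $E$ be the number of irrational entries in these pixels, and suppose $E\le c_d\rho^d$. For a pixel $y$, let $\tau(y)$ be the transcendence degree over $\mathbb Q$ of the field generated by the entries of $W$ in the pixels $y+B_{2\rho}$. For finite sets $J,S\subset\mathbb Z^d$, let $H(J,S)$ be the matrix whose row $j\in J$ is $(W[j+s])_{s\in S}$.

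*Step 1: the transcendence degree bounds the rank.* If $y+B_{2\rho}\subset B_{R_0}$, we claim that

$$
\operatorname{rank}H(y+B_\rho,B_\rho)\le\tau(y)\le E. \tag{4}
$$

The second inequality is clear. For the first, let $\mathbb L$ be the field defining $\tau(y)$, let $h$ be the rank, and let $n_K$ be the number of weights. The matrix has entries in $\mathbb L$ and annihilates $K$. So $h$ of the weights are $\mathbb L$-linear combinations of the others, and

$$
n_K\le\operatorname{trdeg}_{\mathbb Q}\mathbb L(K)\le\tau(y)+n_K-h.
$$

This proves (4). In particular $\tau(0)\ge1$, because $W[0]\ne0$.

*Step 2: the rank on a larger set bounds the transcendence degree.* Put $a=5d\rho$ and $\Sigma=\{\gamma\in\mathbb N_0^d:\gamma_1+\dots+\gamma_d\le a\}$. Fix $y$ with $y+B_{3a+2\rho}\subset B_{R_0}$, and now let

$$
h=\operatorname{rank}H(\Sigma,\,y+B_{2a}).
$$

The set $\Sigma\subset B_a$ is covered by $(5d)^d$ translates of $B_\rho$ centered in $B_a$. The set $B_{2a}$ is covered by $(10d)^d$ translates centered in $B_{2a}$. Since $H(u+B_\rho,u'+B_\rho)=H(u+u'+B_\rho,B_\rho)$, splitting the matrix into blocks and using (4) gives

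$$
h\le(50d^2)^d\max_{y'\in y+B_{3a}}\tau(y'). \tag{5}
$$

Let $\prec$ order $\mathbb N_0^d$ by the sum of the coordinates, with ties broken lexicographically. This order is compatible with addition, and $\Sigma$ is an initial segment. Let $\Delta\subset\Sigma$ index those rows of $H(\Sigma,y+B_{2a})$ that are not linear combinations of earlier rows. Then $\#\Delta=h$. With the floor taken componentwise, define

$$
\Gamma=\{\gamma\in\Sigma:\lfloor\gamma/2\rfloor\in\Delta\},\qquad \#\Gamma\le2^dh .
$$

Take any $v\in y+\{-3\rho,\dots,-2\rho-1\}^d$, and note that $y+B_{2\rho}\subset v+\Sigma\subset y+B_a$. We claim that the entries of $W$ on $v+\Sigma$ are algebraic over the field generated by its entries on $v+\Gamma$.

If a real number is transcendental over a subfield of $\mathbb R$, then some derivation $\partial:\mathbb R\to\mathbb R$ vanishes on the subfield but not on that number [15, Ch. VIII, §5]. So let $\partial$ be a derivation, and apply it entrywise to get $Z=\partial W$. It suffices to show that if $Z$ vanishes on $v+\Gamma$, then it vanishes on $v+\Sigma$.

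Let $\gamma\in\Sigma\setminus\Gamma$, and write $\gamma=2\alpha+e$ with $\alpha\in\Sigma\setminus\Delta$ and $e\in\{0,1\}^d$. Row $\alpha$ is a combination of earlier rows. Hence there is a difference operator with real coefficients,

$$
(QW)[j]=W[j+\alpha]+\sum_{\beta\prec\alpha}q_\beta\,W[j+\beta],
$$

such that $QW=0$ on $y+B_{2a}$. Let $Q'$ be obtained from $Q$ by applying $\partial$ to its coefficients. The Leibniz rule gives $QZ=-Q'W$ on $y+B_{2a}$. The two operators commute and use only shifts in $\Sigma$, so

$$
Q^2Z=-Q'QW=0\quad\text{on }y+B_a .
$$

Evaluate this at $v+e\in y+B_a$. The leading shift of $Q^2$ is $2\alpha$, with coefficient one. Therefore $Z[v+\gamma]$ is a linear combination of vectors $Z[v+\gamma']$ with $\gamma'\prec\gamma$. Induction along $\prec$ proves the claim.

By the claim, $\tau(y)$ is at most the number of irrational entries on $v+\Gamma$. Average this bound over the $\rho^d$ choices of $v$. Each irrational entry is counted at most $\#\Gamma$ times, so $\tau(y)\le2^dhE/\rho^d$. With (5) and $E\le c_d\rho^d$, we obtain

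$$
\tau(y)\le\tfrac12\max_{y'\in y+B_{3a}}\tau(y'). \tag{6}
$$

*Step 3: iteration.* Starting from $y_0=0$, use (6) to choose $y_{i+1}\in y_i+B_{3a}$ with $\tau(y_{i+1})\ge2\tau(y_i)$. We can do this $dL$ times, because $3a\cdot dL+2\rho\le R_0$. Then $\tau(y_{dL})\ge2^{dL}\ge(2\rho)^d>E$, contradicting (4). ∎

### 4.2 Reconstruction from a finite window

We now compare the two counts. Lemma 2 limits the exceptional entries to the size of a boundary, while Lemma 3 requires a volume of them in every frame.

**Theorem 1.** *Suppose that*

$$
\rho\ \ge\ C_d\,mk\,\ell^{d-1}L^{d-1}, \tag{7}
$$

*and set*

$$
M=C_d\,m\,\ell^dL^d,\qquad R=18d^2\rho L .
$$

*Let $K$ be a generic filter of radius $\rho$, let $f_0$ be any locally Lipschitz rule, and let $D\ge2kM\ell^d(2R+1)^d$. Then $(f_0+g,K)$ is $(M,R)$-observable for almost every $g\in\mathcal P_D$.*

*Proof.* Let $\mathbb F$ be the field generated by the weights of $K$. By Lemma 1, we may assume that $f=f_0+g$ is $D$-regular over $\mathbb F$. Suppose the frames $0,\dots,M-1$ of two solutions $X,Y$ agree on $B_R$, but $X^{k(M-1)}[0]\ne Y^{k(M-1)}[0]$.

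The pixels of $B_R$ form a cube of cells with side $w=\ell(2R+1)\le37d^2\ell\rho L$. Let $\Omega$ be the product of this cube with $\{0,\dots,k(M-1)\}$. Then $2\,\#\Omega\le D$ and

$$
\#(\Omega\setminus\Omega^\circ)\le w^d+2dkMw^{d-1}.
$$

Take $\mathcal I$ from Lemma 2, and call an entry of $X$ or $Y$ on $\Omega$ *exceptional* if its value is not in $\mathcal I$. For some $n\in\{0,\dots,M-1\}$, the number of exceptional entries at time $kn$ is at most

$$
\frac{2mw^d}{M}+4dmk\,w^{d-1}
\le2(37d^2)^d\rho^d\left(\frac{m\ell^dL^d}{M}+2d\,\frac{mk\ell^{d-1}L^{d-1}}{\rho}\right)\le c_d\rho^d. \tag{8}
$$

Put $W=X^{kn}-Y^{kn}$, so that $K*W=0$ on $B_R$. Differences between solutions travel at most one cell per step, and $kM\le\ell\rho L$ by (7). Hence $W[y]$ has a nonzero entry for some $y\in B_{\rho L}$.

Extend $\mathcal I$ to a basis of $\mathbb R$ over $\mathbb F$. Choose a coordinate functional $\phi:\mathbb R\to\mathbb F$ of this basis that does not vanish on that entry. Apply $\phi$ entrywise to get $\widetilde W=\phi(W)$, so that $\widetilde W[y]\ne0$. Since $\phi$ is $\mathbb F$-linear and the weights lie in $\mathbb F$,

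$$
K*\widetilde W=\phi(K*W)=0\quad\text{on }B_R\supset y+B_{R_0}.
$$

Moreover, $\phi(\mathcal I)\subset\{0,1\}$. So an entry of $\widetilde W$ in a pixel of $B_R$ belongs to $\{-1,0,1\}$ unless the corresponding entry of $X$ or $Y$ is exceptional. By (8), $\widetilde W$ has at most $c_d\rho^d$ irrational entries in the pixels $y+B_{R_0}$. This contradicts Lemma 3, centered at $y$. ∎

With $\kappa=mk\ell^{d-1}$, condition (7) holds whenever $\rho\ge C_d'\,\kappa\,(\log_2 2\kappa)^{d-1}$, for a suitable $C'_d$. The perturbation $g$ may be arbitrarily small on any bounded set, and it does not enlarge the stencil. The window depends only on $d,m,\ell$ and $\rho$.

**Remark (number of frames).** For an $\ell$-periodic state, each frame is a single number, and such states form a space of dimension $m\ell^d$. Suppose the evolution over $k(M-1)$ steps is injective on some open set of them, as it is for sufficiently small Euler steps of a locally Lipschitz vector field. Then observability forces $M\ge m\ell^d$, by invariance of domain. The number of frames in Theorem 1 is thus optimal up to the factor $C_dL^d$.

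**Remark (linear rules).** Some assumption on the rule is needed. Let $m=1$ and $f(P)=\sum_sa_sP_s$ be nonzero. Put $\hat a(\zeta)=\sum_sa_s\zeta^s$, and let $\hat K(\zeta)$ be the value at pixel $0$ of $K$ applied to $x\mapsto\zeta^x$. Fix nonzero real $\zeta_2,\dots,\zeta_d$ for which $\hat a$ is not identically zero in $\zeta_1$. For almost every $K$, the function $\hat K$ has a nonzero complex root $\zeta_1$ that is not a root of $\hat a$. Then $\hat a(\zeta)^t\zeta^x$ is a nowhere vanishing complex solution whose frames are all zero. Taking real or imaginary parts shows that $(f,K)$ is not observable with any window.

**Remark (rules given by networks).** Lemma 1 uses only that the perturbations form a finite-dimensional space of locally Lipschitz maps that interpolates at any $n$ distinct points. For an analytic non-polynomial activation $\sigma$, sufficiently many features $\sigma(w_i\cdot P+b_i)$ have this property for almost all $w_i,b_i$ [16]. The conclusion of Theorem 1 therefore also holds when $f$ is an Euler step of a sufficiently wide two-layer CNN with stencil $B_1$ and such an activation, for almost every first layer and then almost every second layer.

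### 4.3 Prediction by two-layer convolutional networks

We conclude this section by returning to networks of the form used in [1], now with $M$ input channels:

$$
\mathcal N_\theta(\boldsymbol U)=\mathcal H*\sigma(\mathcal K*\boldsymbol U+b_1)+b_2 . \tag{9}
$$

Both convolutions act on the pixel grid with stride one. The filters of $\mathcal K$ have radius $R'=R+\rho+k$, and those of $\mathcal H$ have radius zero. There are $1+N$ output channels, one for the next frame and $N$ for the current fine-grid state. We write $\boldsymbol U^n=(U^{n-M+1},\dots,U^n)$.

We assume that $f_0$ is semialgebraic. This covers polynomial schemes, including those with quadratic interactions, and rules given by ReLU or $\mathrm{ReLU}^2$ networks.

**Corollary 1.** *In Theorem 1, let $f_0$ also be semialgebraic, and let $f=f_0+g$ satisfy the conclusion. For each $A>0$, there are $C>0$ and $\alpha\in(0,1]$ with the following property. For every continuous non-polynomial $\sigma$ and every $\varepsilon>0$, there is a network (9) such that*

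$$
\big|\mathcal N_\theta(\boldsymbol U^n+\boldsymbol\eta)_j-\big(U^{n+1}_j,\ X^{kn}[j]\big)\big|\le\varepsilon+C|\boldsymbol\eta|^\alpha
$$

*for every solution with entries bounded by $A$, every $n\ge M-1$, every pixel $j$, and every measurement error $\boldsymbol\eta$ with $|\boldsymbol\eta|\le1$. In particular, the same network serves all periodic grids.*

*Proof.* Let $\omega$ be the restriction of $\boldsymbol U^n$ to $j+B_{R'}$, and let $z=(U^{n+1}_j,X^{kn}[j])$. By Theorem 1, $\omega$ determines $X^{kn}$ on the pixels $j+B_{\rho+k}$. By (1), it then determines $z$.

Both $\omega$ and $z$ are continuous semialgebraic functions of a finite list $\xi$ of entries of $X^{k(n-M+1)}$. These functions do not depend on $j$ or $n$, and $\xi$ ranges over a compact cube.

The Łojasiewicz inequality [17, Cor. 2.6.7] states that if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|\le C|u|^\alpha$ for some $C>0$ and $\alpha\in(0,1]$. Applied to pairs $(\xi,\xi')$, it gives

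$$
|z(\xi)-z(\xi')|\le C\,|\omega(\xi)-\omega(\xi')|^\alpha .
$$

Thus $z=\Psi(\omega)$, where each component

$$
\Psi_i(\omega')=\min_\xi\big(z_i(\xi)+C|\omega'-\omega(\xi)|^\alpha\big)
$$

is defined for all $\omega'$ and satisfies the same Hölder bound.

Networks with one hidden layer and a continuous non-polynomial activation are dense in the continuous functions on any compact set [18, Thm. 3.1]. Choose one that is within $\varepsilon$ of $\Psi$ on the closed unit neighborhood of the range of $\omega$. Applying it at every pixel gives a network (9) with the stated bound. ∎

The numbers $C$ and $\alpha$ and the number of hidden channels depend on the rule. They do not depend on how many cells the grid has.

## 5 Failure of prediction with narrow filters

We now show that the power of $\ell$ in (7) cannot be lowered. The idea is to place a difference between two solutions on a few isolated cells, in a pattern that the filter does not see. Signals arriving from far away keep this difference in place. When the filter is narrow, there is enough room between the cells to deliver all the signals.

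**Theorem 2.** *Let $d\ge2$, $\ell\ge24$ and $\rho\ge0$ satisfy*

$$
36\rho+18\le\lfloor\ell/8\rfloor^{d-1}. \tag{10}
$$

*Let $K$ be a filter of radius $\rho$ whose weights all have modulus at least $K_{\min}>0$. There are a Lipschitz rule $f_0$ and constants $\varepsilon,A>0$ such that the following holds for every rule $f$ with $|f-f_0|\le\varepsilon$ on patches bounded by $A$.*

*For every $M\ge1$, there are two spatially periodic solutions, bounded by $A$, whose frames $0,\dots,M-1$ agree at every pixel. Their states differ at each of these frames, and their frames number $M$ differ by at least $K_{\min}/2$ at some pixel.*

*Proof.* *Step 1: an invisible pattern.* Let $K^{(1)}_s$ and $K^{(2)}_s$ be the weights that $K_s$ gives to the first field at the cells $0$ and $12e_1$ of a pixel. Let $\mathbf u=(1,0,\dots,0)\in\mathbb R^m$, and define

$$
W_{\ell s}=K^{(2)}_{-s}\,\mathbf u,\qquad W_{\ell s+12e_1}=-K^{(1)}_{-s}\,\mathbf u,\qquad s\in B_\rho,
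$$

with $W=0$ elsewhere. Extending the weights by zero, we have

$$
(K*W)_j=\sum_s\big(K^{(1)}_sK^{(2)}_{-j-s}-K^{(2)}_sK^{(1)}_{-j-s}\big)=0 .
$$

Rescale $W$ so that $|W|\le1$. Call the cells in its support *islands*, and let $\varepsilon$ be one tenth of the smallest $|W_x|$ on an island.

*Step 2: wires.* The *inlets* of an island $x$ are the cells $x+2n$, for $n\in B_1\setminus\{0\}$, and the cell $x+2e_1+e_2$. We construct pairwise disjoint infinite paths, called *wires*, one from each inlet. Their steps lie in $B_1$, and they avoid $x+B_1$ for every island $x$.

Use coordinates $(x_1,x_2,x')$ relative to an island, with $x'\in\mathbb Z^{d-2}$. Each plane $x'=2n'$, with $n'\in\{-1,0,1\}^{d-2}$, contains nine inlets. In each such plane, start the wires as follows, where arrows denote straight segments:

$$
\begin{gathered}
(-2,2);\qquad(0,2);\qquad(2,2);\\
(2,1)\to(3,1);\qquad(2,0)\to(4,0);\qquad(2,-2)\to(5,-2);\\
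(-2,0)\to(-3,0);\qquad(-2,-2)\to(-4,-2);\qquad(0,-2)\to(0,-3)\to(-5,-3).
\end{gathered}
$$

If $n'\ne0$, the inlet $(0,0)$ takes the place of $(2,1)$ and reaches it through $(1,1)$. Continue each wire in the $x_2$ direction up to $x_2=2$. The nine wires are disjoint and end at different values of $x_1\in[-5,5]$.

Let $q=\lfloor\ell/8\rfloor$. For each $n'$, define a path $\pi_{n'}$ in the coordinates $(x_2,x')$. It first follows $(3+i,(2+i)n')$ for $i=0,\dots,q$. It then visits each point of

$$
(3+q,(2+q)n')+\{0,\dots,q-1\}^{d-1}
$$

once, in snake order. These paths are disjoint, and each has at least $q^{d-1}$ points.

The islands sharing their last $d-1$ coordinates form a line of $2(2\rho+1)$ cells, spaced at least $12$ apart. For each $n'$, such a line supplies $36\rho+18$ wires with distinct first coordinates. Number them by decreasing first coordinate. Wire $i$ keeps its first coordinate and follows $\pi_{n'}$ to its $i$th point, which exists by (10). It then continues forever in the direction $e_1$. These wires are disjoint, because those with a larger first coordinate use only the first $i-1$ points of $\pi_{n'}$.

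The construction for one line uses only $-3\le x_2\le2q+2$ and $-q-2\le x'_i\le2q+1$. These ranges contain at most $\ell$ integers, so different lines do not meet.

*Step 3: the rule.* We use finitely many integer labels:

- one for each pair $(x,n)$, where $x$ is an island and $n\in B_1$, given to the cell $x+n$;
- one for each direction, given to wire cells whose next cell, away from the inlet, lies in that direction;
- one for idle cells.

A cell $y$ with label $\lambda$ stores $10\lambda\mathbf u+\xi_y$, where $\xi_y\in[-3,3]^m$ is its *signal*. Both the label and the signal can be read from this value. Let $A$ bound all such values.

Let $S(\xi)$ be $2\xi$ clipped componentwise to $[-1,1]$. Let $\chi:\mathbb R^m\to[0,1]$ be Lipschitz, with $\chi(\xi)=0$ for $|\xi|\le\varepsilon$ and $\chi(\xi)=1$ for $|\xi|\ge2\varepsilon$. The rule $f_0$ keeps the label and updates the signal as follows.

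| Cell | New signal |
|---|---|
| idle | $0$ |
| wire cell with next cell $y'$ | $S(\xi_{y'})$ |
| island $x$ | $\chi(\xi_x)\,\big(W_x+S(\xi_{x+e_1})\big)$ |
| $x+n$, with $n\ne0,e_1$ | $\chi(\xi_x)\,S(\xi_{x+2n})$ |
| $x+e_1$ | $\chi(\xi_x)\,S(\xi_{x+2e_1})+S(\xi_{x+2e_1+e_2})$ |

Each formula involves only the patch of the updated cell. This defines $f_0$ as a Lipschitz map on a finite union of disjoint closed cubes of patches, and we extend it to a Lipschitz map everywhere. It does not depend on $M$. Under $f$, new signals have norm at most $2+\varepsilon<3$. So labels persist and solutions stay bounded by $A$.

*Step 4: choosing the signals.* Put $T=kM$. Keep the first $T$ cells of each wire, and place the construction in a sufficiently large periodic grid with period divisible by $\ell$. Label all remaining cells idle.

To each cell $y=x+n$, with $x$ an island and $n\in B_1$, assign a sequence of cells $c_0(y),\dots,c_{T-1}(y)$. For $n\ne0$, this is the wire from $x+2n$. For $n=0$, it is $x+e_1$ followed by the wire from $x+2e_1+e_2$. These sequences are disjoint. Give $c_t(y)$ the initial signal $\theta(y,t)\in[-1,1]^m$, give all other cells the signal zero, and let $X$ be the resulting solution for $f$.

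In $X$, the signal of every island has norm at most $\varepsilon$ at all times, so $\chi=0$ there. At each step, therefore, $c_i(y)$ receives $S$ of the signal at $c_{i+1}(y)$, up to an error $\varepsilon$. By induction, if a component of $\theta(y,t)$ equals $\pm1$, then the same component of $S(\xi^t_{c_0(y)})$ equals $\pm1$, whatever the other parameters are.

For the same cells $y$ and for $0\le t<T$, define the residual

$$
G(y,t)=f\big((X^t+W)_{y+B_1}\big)-f\big(X^t_{y+B_1}\big)-W_y .
$$

In $X^t+W$ we have $\chi=1$ at every island, and all other signals are unchanged. The table gives

$$
\big|G(y,t)-S(\xi^t_{c_0(y)})\big|\le2\varepsilon\le\tfrac15 .
$$

So $\theta\mapsto G$ is a continuous map from a cube to a space of the same dimension. Each component of $G$ is at least $4/5$ on the face where the matching component of $\theta$ is $1$, and at most $-4/5$ on the opposite face.

The Poincaré–Miranda theorem [19] states that a continuous map of a cube has a zero if each component has opposite signs on the corresponding pair of faces. Hence $G$ attains every value of norm at most $1/2$. Fix an island $x_0$, and choose $\theta$ so that $G(x_0,T-1)=\mathbf u/2$ and all other residuals vanish.

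Let $Y$ be the solution with $Y^0=X^0+W$. Adding $W$ does not change patches that contain no island. By induction on $t$,

$$
Y^t=X^t+W\quad(t<T),\qquad Y^T=X^T+W+\tfrac12\mathbf u\,\mathbf 1_{\{x_0\}} .
$$

Since $K*W=0$, the frames $0,\dots,M-1$ agree everywhere. The frames number $M$ differ by at least $K_{\min}/2$ at the pixel containing $x_0$. ∎

Any predictor that uses $M$ frames errs by at least $K_{\min}/4$ on one of these two solutions, even if it is nonlocal or discontinuous. The theorem applies to $f_0+g$ for all sufficiently small $g\in\mathcal P_D$, so the conclusion of Theorem 1 fails for every choice of $M$, $R$ and $D$. For fixed $d\ge2$, $m$ and $k$, the critical radius is therefore $\ell^{d-1}$ pixels, up to a factor of order $(\log\ell)^{d-1}$.

## 6 Conclusion and further work

We asked when blurred and downsampled frames of a finite difference scheme obey a local law with finite memory, as uniformly accurate prediction by a CNN requires. For almost every sufficiently wide filter and a generic scheme they do, for all solutions, and the same window recovers the fine-grid state. In two or more dimensions, narrow filters fail on open sets of schemes. The two results determine how the critical width depends on the stride, up to a logarithmic factor.

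Several questions remain. We do not know whether the logarithm in (7) can be removed, or whether the dependence on $m$ and $k$ is optimal. As in Takens' theorem, genericity of the dynamics means that the result does not decide any particular unperturbed scheme, such as a discretization of the Fisher equation. It would be useful to know whether perturbations within the quadratic class of [1] suffice. Finally, we have no quantitative bounds on $C$, $\alpha$ or the number of channels in Corollary 1, and we make no claim that training finds the network.
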